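# On the limits of averaging for a primal-dual splitting algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaged iterates of Vũ's primal-dual splitting algorithm are known to converge with rate $\mathcal O(1/N)$. We ask whether, on a fixed problem with a saddle point and with constant admissible step sizes, other weights can turn this into $o(1/N)$. We show that the restricted primal-dual gap improves on all late averaging windows if and only if the primal iterates are slowly varying, and that this happens if and only if the dual iterates are. Hence tail averages have objective error $o(1/N)$ if the infimal convolutions are finite everywhere and, in addition, the primal space or the dual space is finite-dimensional or the smooth term is strongly convex. In general the answer is negative. We construct a single Lipschitz problem in a Hilbert space on which, for every $N$, every convex combination of the first $N$ iterates has objective error at least $c/N$. The same is true for signed weights with bounded absolute sum.

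**Key Words.** primal-dual splitting, ergodic convergence rate, gap function, weighted averages, lower bound, weak convergence

**AMS subject classification.** 47H05, 65K05, 90C25

## 1 Introduction and preliminaries

The primal-dual methods of Chambolle and Pock [7], Condat [10] and Vũ [18] minimize structured convex functions by treating each summand and each linear operator separately. Their basic complexity guarantee is the rate $\mathcal O(1/N)$ for a restricted gap function at the arithmetic means of the iterates [7, 8, 12]. Dai and Yan [11] recently obtained it without the usual halving of the primal step size. For the last iterate, the general guarantee is only $o(1/\sqrt N)$ [12].

Boţ and Csetnek [5] proved the rate $\mathcal O(1/N)$ for the objective values in Vũ's algorithm under either of two hypotheses, called (H1) and (H2) below. The first is a Lipschitz condition. The second combines a domain condition with finite dimension or strong convexity on one side of the problem.

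Arithmetic means never forget the first iterates, so it is tempting to change the weights. Gao, Kroer and Goldfarb [14] showed that polynomially increasing weights preserve the rate $\mathcal O(1/N)$, and observed much faster convergence in experiments. The lower bounds known to us do not exclude an improvement on each individual problem. Those in [9, 16] use a different problem for each horizon $N$, and the one in [13] concerns uniform averages. Moreover, a fixed point residual of order $o(1/N)$ can be reached on each problem by adding momentum to the iteration [6].

This leads to our question. *Fix the problem, the step sizes and the starting point. Can the rate $\mathcal O(1/N)$ be improved to $o(1/N)$ just by averaging the same iterates differently?*

The two hypotheses of [5] give opposite answers. Under (H2), tail averages and polynomial weights always achieve $o(1/N)$ (Corollary 5). Under (H1), there is a problem on which no convex combination of the iterates does, even if the weights are chosen for each $N$ with full knowledge of the problem (Theorem 8). As far as we know, this is the first lower bound for this algorithm that covers all averages and all $N$ on one problem.

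The positive answer would be immediate if both sequences of iterates converged strongly, but (H2) controls only one of them. We show that a weaker property, slow variation, always passes from either sequence to the other. It also characterizes the improvement of the gap on late windows (Theorem 4).

Prescribing an orbit and then building an operator around it goes back at least to Genel and Lindenstrauss [15]. Bauschke and Tung [3] recently used an orbit along an explicit curve to show that Cesàro means of firmly nonexpansive iterates need not converge strongly. Our orbit has to be generated by a proximal mapping and a bounded linear coupling, and we need a quantitative bound for all its averages. The convex function is recovered from its prescribed subgradients as a supremum of affine functions, following Rockafellar [17]. For alternating proximal mappings such an orbit is impossible, since their increments are $o(1/n)$ [4].

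The rest of this section fixes the notation and the problem. Section 2 contains the characterization and its consequences, and Section 3 the counterexample.

Our notation and the standard facts of convex analysis follow [1]. For a real Hilbert space $\mathcal H$, $\Gamma(\mathcal H)$ is the set of proper, convex and lower semicontinuous functions on it. We write $f^*$, $\partial f$ and $\operatorname{prox}_f$ for the conjugate, the subdifferential and the proximal mapping, $f\Box g$ for the infimal convolution, $\delta_D$ for an indicator function, and $\rightharpoonup$ for weak convergence. For a positive self-adjoint operator $U$ we set $\|u\|_U^2=\langle Uu,u\rangle$.

A sequence $(y_n)$ is called *slowly varying* if
$$\max_{N\le M\le 2N}\|y_M-y_N\|\to0\quad\text{as }N\to+\infty .$$
By the triangle inequality, the factor 2 may be replaced by any constant greater than 1. Strongly convergent sequences are slowly varying.

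### 1.1 Problem formulation

We work in the setting of [5].

**Problem 1** *Let $\mathcal H,\mathcal G_1,\dots,\mathcal G_m$ be real Hilbert spaces, $z\in\mathcal H$, $f\in\Gamma(\mathcal H)$, and let $h:\mathcal H\to\mathbb R$ be convex with $\eta^{-1}$-Lipschitz gradient, $\eta>0$. For each $i$, let $r_i\in\mathcal G_i$, let $g_i,l_i\in\Gamma(\mathcal G_i)$ with $l_i$ being $\nu_i$-strongly convex, $\nu_i>0$, and let $L_i:\mathcal H\to\mathcal G_i$ be nonzero, linear and continuous. Minimize*
$$F(x)=f(x)+\sum_{i=1}^m(g_i\Box l_i)(L_ix-r_i)+h(x)-\langle x,z\rangle .$$

Put $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_m$, $Lx=(L_ix)_i$, $r=(r_i)_i$, $g(y)=\sum_ig_i(y_i)$ and $l(y)=\sum_il_i(y_i)$. Then $g\Box l\in\Gamma(\mathcal G)$, its conjugate is $g^*+l^*$, and $F(x)=\sup_v\mathcal L(x,v)$ for the Lagrangian
$$\mathcal L(x,v)=f(x)+h(x)-\langle x,z\rangle+\langle Lx-r,v\rangle-g^*(v)-l^*(v).$$

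Given $\tau,\sigma_1,\dots,\sigma_m>0$ and $(x_0,v_0)\in\mathcal H\times\mathcal G$, Vũ's algorithm is
$$\begin{aligned}
x_{n+1}&=\operatorname{prox}_{\tau f}\big[x_n-\tau(L^*v_n+\nabla h(x_n)-z)\big],\\
v_{i,n+1}&=\operatorname{prox}_{\sigma_ig_i^*}\big[v_{i,n}+\sigma_i\big(L_i(2x_{n+1}-x_n)-\nabla l_i^*(v_{i,n})-r_i\big)\big],\quad i=1,\dots,m.
\end{aligned}\tag{1}$$
Let $\beta=\min\{\eta,\nu_1,\dots,\nu_m\}$ and
$$\rho=\min\{\tau^{-1},\sigma_1^{-1},\dots,\sigma_m^{-1}\}\Big(1-\sqrt{\tau\textstyle\sum_i\sigma_i\|L_i\|^2}\Big).$$
Our standing assumption is
$$\mathcal L\text{ has a saddle point}\quad\text{and}\quad 2\rho\beta>1.\tag{2}$$

For $0\le N<M$ define the *window averages*
$$x^{N,M}=\frac1{M-N}\sum_{n=N+1}^Mx_n,\qquad v^{N,M}=\frac1{M-N}\sum_{n=N+1}^Mv_n .$$
The primal mean used in [5] is $x^N=x^{1,N+1}$. The hypotheses of [5, Theorem 9(c), (d)] are the following.

**(H1)** Every $g_i$ is Lipschitz continuous on $\mathcal G_i$.

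**(H2)** $\operatorname{dom}g_i+\operatorname{dom}l_i=\mathcal G_i$ for every $i$. Moreover, $\mathcal H$ is finite-dimensional, or $\mathcal G$ is finite-dimensional, or $h$ is strongly convex.

**Theorem 2** ([18, Theorem 3.1], [5, Theorems 2 and 9]) *Assume (2).*

*(a) The sequence $(x_n,v_n)$ converges weakly to a saddle point $(\bar x,\bar v)$ of $\mathcal L$, and $F(\bar x)=\min F=\mathcal L(\bar x,\bar v)$. If $h$ is strongly convex, then $x_n\to\bar x$.*

*(b) If $\rho\beta>1$ and (H1) or (H2) holds, then $F(x^N)-\min F=\mathcal O(1/N)$.*

From now on $(\bar x,\bar v)$ denotes this limit. We call $B=B_1\times B_2\subseteq\mathcal H\times\mathcal G$ *admissible* if it is bounded and contains $(\bar x,\bar v)$. The restricted gap function
$$\operatorname{Gap}_B(x,v)=\sup_{v'\in B_2}\mathcal L(x,v')-\inf_{x'\in B_1}\mathcal L(x',v)$$
is then convex and nonnegative on $\operatorname{dom}f\times\operatorname{dom}g^*$.

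## 2 Convergence rate of the window averages

We center everything at the limit. Let
$$a_n=x_n-\bar x,\qquad b_n=v_n-\bar v,\qquad u_n=(a_n,b_n),$$
and let $u^{N,M}$ be the window averages of $(u_n)$. Define
$$\varphi(a)=\mathcal L(\bar x+a,\bar v)-\mathcal L(\bar x,\bar v),\qquad \psi(b)=\mathcal L(\bar x,\bar v)-\mathcal L(\bar x,\bar v+b),$$
and $\Phi(a,b)=\varphi(a)+\psi(b)$. The functions $\varphi$ and $\psi$ are convex, nonnegative and vanish at 0. Hence $\varphi^*$ and $\psi^*$ are nonnegative too.

With $\Lambda b=(\sigma_i^{-1}b_i)_i$, set
$$U(a,b)=(\tau^{-1}a-L^*b,\ \Lambda b-La),\qquad S(a,b)=(L^*b,\,-La).$$
The operator $S$ is skew and $U$ is self-adjoint. Moreover $\|u\|_U^2\ge\rho\|u\|^2$, because
$$2|\langle La,b\rangle|\le\sqrt{\tau\textstyle\sum_i\sigma_i\|L_i\|^2}\,\big(\tau^{-1}\|a\|^2+\|b\|_\Lambda^2\big).$$
For $u=(a,b)\in\operatorname{dom}\Phi$ and $u'=(a',b')$ we have
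$$\mathcal L(\bar x+a,\bar v+b')-\mathcal L(\bar x+a',\bar v+b)=\Phi(u)-\Phi(u')-\langle Su,u'\rangle.\tag{3}$$

For $n\ge1$ let $\pi_n=(p_n,q_n)=U(u_{n-1}-u_n)-Su_n$. In terms of $d_n=\Lambda b_n-La_n$,
$$p_n=\tau^{-1}(a_{n-1}-a_n)-L^*b_{n-1},\qquad q_n=d_{n-1}-d_n+La_n.\tag{4}$$
Finally, put $\varepsilon_0=0$ and
$$\varepsilon_n=\varphi(a_n)+\varphi^*(p_n)+\psi(b_n)+\psi^*(q_n)\quad(n\ge1),\qquad \Delta_N=\sum_{n\ge N}\varepsilon_n .$$

The next lemma rearranges the usual estimates for (1). As in [11], the summability of the squared increments lets us use the whole range (2).

**Lemma 3** *Assume (2).*

*(a) The sequence $(\|u_n\|_U)$ is nonincreasing and $\sum_n\|u_n-u_{n-1}\|^2<+\infty$.*

*(b) $\sum_n\varepsilon_n<+\infty$, so that $\Delta_N\to0$.*

*(c) For $0\le N<M$ and every $u'\in\mathcal H\times\mathcal G$,*
$$(M-N)\big(\Phi(u^{N,M})-\Phi(u')-\langle Su^{N,M},u'\rangle\big)\le\Delta_N+\langle U(u_M-u_N),u'\rangle .$$

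**Proof.** (a) The operator
$$\mathcal A(x,v)=(\partial f(x)-z+L^*v)\times(\partial g^*(v)+r-Lx)$$
is monotone, and $\mathcal C(x,v)=(\nabla h(x),\nabla l^*(v))$ is $\beta$-cocoercive. We have $-\mathcal C(\bar x,\bar v)\in\mathcal A(\bar x,\bar v)$, while (1) says that
$$U(u_{n-1}-u_n)-\mathcal C(x_{n-1},v_{n-1})\in\mathcal A(x_n,v_n).\tag{5}$$
With $c=\mathcal C(x_{n-1},v_{n-1})-\mathcal C(\bar x,\bar v)$, it follows that
$$\langle U(u_{n-1}-u_n),u_n\rangle\ge\langle c,u_n\rangle\ge\beta\|c\|^2-\|c\|\,\|u_n-u_{n-1}\|\ge-\tfrac1{4\beta}\|u_n-u_{n-1}\|^2 .$$
Therefore $\|u_{n-1}\|_U^2-\|u_n\|_U^2\ge(\rho-\frac1{2\beta})\|u_n-u_{n-1}\|^2$, which proves (a).

(b) Convexity and the descent lemma give
$$h(x)\ge h(x_n)+\langle\nabla h(x_{n-1}),x-x_n\rangle-\tfrac1{2\beta}\|x_n-x_{n-1}\|^2,$$
and similarly for $l^*$. Adding the subgradient inequalities for $f$ and $g^*$ contained in (5), we obtain
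$$\Phi(u)\ge\Phi(u_n)+\langle\pi_n,u-u_n\rangle-\tfrac1{2\beta}\|u_n-u_{n-1}\|^2\quad\text{for all }u.$$
Since $S$ is skew, this yields
$$\varepsilon_n\le\langle\pi_n,u_n\rangle+\tfrac1{2\beta}\|u_n-u_{n-1}\|^2\le\tfrac12\big(\|u_{n-1}\|_U^2-\|u_n\|_U^2\big)+\tfrac1{2\beta}\|u_n-u_{n-1}\|^2 .$$
The right-hand side is summable by (a).

(c) The Young–Fenchel inequality $\langle\pi_n,u'\rangle-\Phi(u')\le\Phi^*(\pi_n)$ reads
$$\Phi(u_n)-\Phi(u')-\langle Su_n,u'\rangle\le\varepsilon_n+\langle U(u_n-u_{n-1}),u'\rangle.$$
Sum over $N<n\le M$ and use the convexity of $\Phi$. ■

We come to the characterization.

**Theorem 4** *Under (2), the following statements are equivalent:*

*(i) $(x_n)$ is slowly varying;*

*(ii) $(v_n)$ is slowly varying;*

*(iii) for every admissible set $B$,*
$$\max_{N<M\le2N}(M-N)\operatorname{Gap}_B(x^{N,M},v^{N,M})\to0\quad\text{as }N\to+\infty .$$

**Proof.** The symbols $o(\cdot)$ refer to $N\to+\infty$ and are uniform over all other indices in $[N,4N]$.

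We first note a criterion. A sequence $(y_n)$ is slowly varying as soon as
$$\sum_{n=N+1}^M\|y_n-y_M\|^2=o(N)\qquad(N<M\le4N).\tag{6}$$
Indeed, let $2\le N_1\le N_2\le2N_1$ and $N=\lceil N_1/2\rceil$. Then $N_2\le4N$ and $N_1-N\ge N-1$, and
$$(N_1-N)\|y_{N_1}-y_{N_2}\|^2\le2\sum_{n=N+1}^{N_1}\big(\|y_n-y_{N_1}\|^2+\|y_n-y_{N_2}\|^2\big)=o(N).$$

The main idea is to test the primal and the dual step at *different* times. For $n,j\ge1$, relation (4) and the Young–Fenchel inequality give
$$\tau^{-1}\langle a_j-a_{j+1},a_n\rangle-\langle La_n,b_j\rangle\le\varphi^*(p_{j+1})+\varphi(a_n),\tag{7}$$
$$\langle d_{n-1}-d_n,b_j\rangle+\langle La_n,b_j\rangle\le\psi^*(q_n)+\psi(b_j).\tag{8}$$
The iterates are bounded, and their increments and the numbers $\varepsilon_n$ tend to zero. So (7) bounds the coupling term from below, (8) bounds it from above, and
$$\langle La_n,b_j\rangle\to0\quad\text{as }\min\{n,j\}\to+\infty.\tag{9}$$

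In particular, $\tau^{-1}\|a_n\|^2+\|b_n\|_\Lambda^2=\|u_n\|_U^2+2\langle La_n,b_n\rangle$ converges. Thus each of (i) and (ii) implies both
$$\|a_n\|^2-\|a_M\|^2=o(1)\quad\text{and}\quad\|b_n\|_\Lambda^2-\|b_M\|_\Lambda^2=o(1).\tag{10}$$
When (7) and (8) are added, the coupling term cancels:
$$\tau^{-1}\langle a_j-a_{j+1},a_n\rangle+\langle d_{n-1}-d_n,b_j\rangle\le\varepsilon_n+\varepsilon_j+\varepsilon_{j+1}.\tag{11}$$

(i)$\Rightarrow$(ii). Sum (11) over the triangle $N\le j<n\le M$. The first term telescopes in $j$ and the second in $n$, so
$$\tau^{-1}\sum_{n=N+1}^M\langle a_N-a_n,a_n\rangle+\sum_{j=N}^{M-1}\langle d_j-d_M,b_j\rangle\le3(M-N)\Delta_N=o(N).$$
The first sum is $o(N)$ by (i). By (9) and (10),
$$\begin{aligned}\langle d_j-d_M,b_j\rangle&=\tfrac12\|b_j-b_M\|_\Lambda^2+\tfrac12\big(\|b_j\|_\Lambda^2-\|b_M\|_\Lambda^2\big)-\langle La_j-La_M,b_j\rangle\\&=\tfrac12\|b_j-b_M\|_\Lambda^2+o(1).\end{aligned}$$
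Hence $(b_n)$ satisfies (6).

(ii)$\Rightarrow$(i). Now sum (11) over the triangle $N<n\le j<M$:
$$\tau^{-1}\sum_{n=N+1}^{M-1}\langle a_n-a_M,a_n\rangle+\sum_{j=N+1}^{M-1}\langle d_N-d_j,b_j\rangle\le3(M-N)\Delta_N .$$
The second sum is $o(N)$ by (ii) and (9). By (10), $\langle a_n-a_M,a_n\rangle=\frac12\|a_n-a_M\|^2+o(1)$. Hence $(a_n)$ satisfies (6).

(i) and (ii)$\Rightarrow$(iii). By (3) and Lemma 3(c),
$$(M-N)\operatorname{Gap}_B(x^{N,M},v^{N,M})\le\Delta_N+\operatorname{diam}(B)\,\|U\|\,\|u_M-u_N\|=o(1).$$

(iii)$\Rightarrow$(i). Take an admissible $B$ containing all iterates, and set
$$\kappa_N=\max_{N<M\le4N}(M-N)\operatorname{Gap}_B(x^{N,M},v^{N,M}).$$
Splitting longer windows at $2N$ and using the convexity of $\operatorname{Gap}_B$, we see that $\kappa_N\to0$.

Let $N<j<M\le4N$. Apply (3) with $u=u^{N,j}$ and $u'=u_{j+1}$. Since $\Phi\ge0$ and $S$ is skew,
$$\sum_{n=N+1}^j\langle Su_{j+1},u_n\rangle\le\kappa_N+(j-N)\varepsilon_{j+1}.$$
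On the other hand, the Young–Fenchel inequality for $\pi_{j+1}$ and $u_n$ gives
$$\langle U(u_j-u_{j+1}),u_n\rangle\le\langle Su_{j+1},u_n\rangle+\varepsilon_{j+1}+\varepsilon_n .$$
Summing over $N<n\le j<M$, we get
$$\sum_{n=N+1}^{M-1}\langle U(u_n-u_M),u_n\rangle\le(M-N)(\kappa_N+3\Delta_N)=o(N).$$
By Lemma 3(a), each summand is at least $\frac12\|u_n-u_M\|_U^2$. So $(u_n)$ satisfies (6). ■

**Corollary 5** *Assume (2). Suppose either that (H2) holds, or that (H1) holds and one of the sequences $(x_n)$, $(v_n)$ is slowly varying. Then:*

*(a) $F(x^{\lfloor N/2\rfloor,N})-\min F=o(1/N)$;*

*(b) for every $s>0$, the averages $\hat x^N=\sum_{n=1}^Nn^sx_n\big/\sum_{n=1}^Nn^s$ satisfy $F(\hat x^N)-\min F=o(1/N)$;*

*(c) if, in addition, $\mathcal G$ is finite-dimensional or both sequences converge strongly, then $N(F(x^N)-\min F)$ converges to a finite limit.*

**Proof.** Under (H2) one of the two sequences converges strongly. By Theorem 4, both sequences are therefore slowly varying in all cases, and so is $(d_n)$.

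We claim that there is $R>0$ such that, for every $x\in\operatorname{conv}\{x_n:n\ge1\}$, some $v'\in\partial(g\Box l)(Lx-r)$ satisfies $\|v'-\bar v\|\le R$. In both cases $g\Box l$ is finite and continuous, hence subdifferentiable everywhere.

- Under (H1), its subgradients lie in the bounded set $\operatorname{dom}g^*$.
- Under (H2), $Lx_n\to L\bar x$ strongly, so the closed convex hull of $\{Lx_n-r:n\ge1\}$ is compact. The locally bounded operator $\partial(g\Box l)$ is bounded on this set.

This proves the claim. For such a $v'$ we have $F(x)=\mathcal L(x,v')$.

Put $E(N,M)=(M-N)(F(x^{N,M})-\min F)$. Use (3) and Lemma 3(c) with $u'=(0,v'-\bar v)$, together with $\mathcal L(\bar x,v^{N,M})\le\min F$. This gives
$$0\le E(N,M)\le\Delta_N+R\|d_M-d_N\|.\tag{12}$$
So $E$ is bounded, and $\max_{\vartheta N\le j<N}E(j,N)\to0$ for every $\vartheta\in(0,1)$. Statement (a) follows.

(b) We have
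$$\sum_{n=1}^Nn^sx_n=\sum_{j=0}^{N-1}\big((j+1)^s-j^s\big)(N-j)\,x^{j,N}.$$
By the convexity of $F$,
$$\frac{N^{s+1}}{s+1}\big(F(\hat x^N)-\min F\big)\le(\vartheta N+1)^s\sup E+N^s\max_{\vartheta N\le j<N}E(j,N).$$
Divide by $N^s$, let $N\to+\infty$, and then let $\vartheta\downarrow0$.

(c) Here $d_n\to0$ strongly, so $\sup_{M>N}E(N,M)\to0$ by (12). Convexity gives $E(1,M)\le E(1,N)+E(N,M)$ for $1<N<M$. Hence $\limsup_ME(1,M)\le\liminf_NE(1,N)$. ■

**Remark 6** The limit in (c) can be positive, so the change of weights is necessary. Take $\mathcal H=\mathcal G=\mathbb R$, $f=h=0$, $z=r=0$, $g=|\cdot|$, $l=\delta_{\{0\}}$, $L=1$ and $\tau\sigma<1$. If $(x_0,v_0)$ is close to the origin, then $|v_n|<1$ for all $n$ by Lemma 3(a). Thus $q_n=0$, and (4) gives $Nx^N=d_{N+1}-d_1$. The limit is $|d_1|=(\sigma^{-1}-\tau)|v_0|$.

**Remark 7** If both sequences converge strongly, (a) and (b) need only the standard estimate in Lemma 3(c). Theorem 4 is needed when one of them converges only weakly. This can happen under (H2), because on a block of variables not coupled by $L$ the scheme (1) contains the proximal point algorithm (see [2]). The rates in Corollary 5 hold for each problem separately, and we claim no uniformity over problems.

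## 3 A problem on which no averaging helps

In this section $m=1$, $z=0$, $r=0$, $h=0$, $l=\delta_{\{0\}}$ and $\sigma=\sigma_1$, so that (1) is the method of [7]. The constants $\eta$ and $\nu_1$ may be taken arbitrarily large. The step size conditions in Theorem 2 therefore reduce to $\tau\sigma\|L\|^2<1$.

**Theorem 8** *Let $\tau,\sigma>0$ and $\theta\in(0,1)$. There exist separable Hilbert spaces $\mathcal H$ and $\mathcal G$, a Lipschitz continuous convex function $f:\mathcal H\to\mathbb R$, an operator $L$ with $0<\tau\sigma\|L\|^2\le\theta$, a starting point $(x_0,v_0)$ and an integer $k\ge1$ with the following properties. For $g=2\sqrt\sigma\,\|\cdot\|$, the Lagrangian has a saddle point, and the iterates of (1) for $F=f+g\circ L$ satisfy*
$$F\Big(\sum_{n=0}^N\alpha_nx_n\Big)-\min F\ \ge\ \frac1{4(N+k+2)\sum_{n=0}^N|\alpha_n|}\tag{13}$$
*for every $N\ge0$ and all real numbers $\alpha_0,\dots,\alpha_N$ with $\sum_n\alpha_n=1$.*

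*In particular, (H1) holds, and the smallest objective error on $\operatorname{conv}\{x_0,\dots,x_N\}$ is of exact order $1/N$.*

**Proof.** It suffices to treat $\tau=\sigma=1$. The general case follows on replacing $f$, $L$, $x_n$, $v_n$ by $f(\cdot/\sqrt\tau)$, $L/\sqrt{\tau\sigma}$, $\sqrt\tau x_n$, $\sqrt\sigma v_n$. This preserves both (1) and the objective values.

*Step 1: the spaces and the operator.* Let $\mathcal G=L^2(0,+\infty)$, with variable $\lambda$, and $\mathcal H=\mathcal G\times\mathcal G$. Fix an integer $k\ge1$ with $(ek)^{-2}\le\theta/2$. A constant $A>0$ will be chosen in Step 3. For $t>0$ define
$$\xi_t(\lambda)=t\sqrt\lambda\,e^{-t\lambda},\qquad\zeta_t=\big(\xi_t,\ \sqrt A\,e^{-t\lambda}\big)\in\mathcal H .$$
Then
$$\langle\xi_t,\xi_s\rangle=K(t,s):=\frac{ts}{(t+s)^2},\qquad\langle\zeta_t,\zeta_s\rangle=K(t,s)+\frac A{t+s}.$$
As $t\to+\infty$, the functions $\xi_t$ keep the norm $1/2$ and tend to zero uniformly on compact subsets of $(0,+\infty)$. Hence $\xi_t\rightharpoonup0$ and $\zeta_t\rightharpoonup0$.

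Let $\mu(\lambda)=e^{-k\lambda}-e^{-(k+1)\lambda}$ and
$$L(y_1,y_2)=\mu\,y_1-A^{-1/2}\sqrt\lambda\,\mu'\,y_2 .$$
Since $0\le\mu(\lambda)\le\lambda e^{-k\lambda}\le(ek)^{-1}$, we have
$$\|L\|^2\le\frac\theta2+\frac1A\sup_{\lambda>0}\lambda\,\mu'(\lambda)^2 .$$
So $\|L\|^2\le\theta$ for all large $A$. Moreover,
$$L\zeta_t=-\sqrt\lambda\,\frac{d}{d\lambda}\big(\mu(\lambda)e^{-t\lambda}\big)=\xi_{t+k}-\xi_{t+k+1}.\tag{14}$$

*Step 2: the orbit and the dual step.* Put $V_t=\xi_{t+k}-2\xi_{t+k+1}$. We shall construct $f$ so that the iterates are
$$x_n=\zeta_{n+1},\qquad v_n=V_{n+1}.$$
By (14),
$$V_{t+1}-V_t=-\xi_{t+k}+3\xi_{t+k+1}-2\xi_{t+k+2}=L(2\zeta_{t+1}-\zeta_t).$$
Also $\|V_t\|\le3/2$, while $\operatorname{prox}_{g^*}$ is the projection onto the closed ball of radius 2. Hence the dual step in (1) holds.

The primal step holds provided that
$$w_t:=\zeta_{t-1}-\zeta_t-L^*V_{t-1}\in\partial f(\zeta_t)\qquad\text{for all }t\ge2.\tag{15}$$

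*Step 3: the interpolation inequality.* For real $t,s\ge2$ let $P(t,s)=\langle w_t,\zeta_s\rangle$. By (14),
$$P(t,s)=K(t-1,s)-K(t,s)+A\,Q(t,s)+\langle2\xi_{t+k}-\xi_{t+k-1},\ \xi_{s+k}-\xi_{s+k+1}\rangle,$$
where
$$Q(t,s)=\frac1{t+s-1}-\frac1{t+s}=\int_0^1\frac{d\omega}{(t+s-\omega)^2}.$$
A direct computation gives $(\partial_1K+\partial_2K)(t,s)=(t-s)^2/(t+s)^3$. Therefore
$$P(t,s)=-\frac{(t-s)^2}{(t+s)^3}+W(t,s),\qquad W=Z+AQ,\tag{16}$$
with
$$\begin{aligned}Z(t,s)={}&K(t-1,s)-K(t,s)+\partial_1K(t,s)+\partial_2K(t,s)\\&+2K(t+k,s+k)-2K(t+k,s+k+1)\\&-K(t+k-1,s+k)+K(t+k-1,s+k+1).\end{aligned}$$

The linear operation that takes $K$ to $Z$ commutes with differentiation and annihilates affine functions. The function $K$ is homogeneous of degree zero and smooth on the closed quadrant without the origin. So its derivatives of order $j$ are $\mathcal O((t+s)^{-j})$ there. Apply Taylor's formula with second order remainder to $K$, $\partial_2K$ and $\partial_1\partial_2K$ on the rectangle $[t-1,t+k]\times[s,s+k+1]$. For $t,s\ge2$ this gives
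$$|Z|\le\frac{C_k}{(t+s)^2},\qquad|\partial_2Z|\le\frac{C_k}{(t+s)^3},\qquad|\partial_1\partial_2Z|\le\frac{C_k}{(t+s)^4},$$
where $C_k$ depends on $k$ but not on $A$.

On the other hand, $\partial_1\partial_2Q\ge6(t+s)^{-4}$. We now fix $A\ge C_k/6$ so large that also $\|L\|^2\le\theta$. Then, on $[2,+\infty)^2$,
$$\partial_1\partial_2W\ge0,\qquad W=\mathcal O((t+s)^{-2}),\qquad\partial_2W=\mathcal O((t+s)^{-3}).$$

Define
$$\gamma(s)=-\int_s^{+\infty}\partial_2W(\omega,\omega)\,d\omega ,$$
so that $\gamma(s)\to0$ as $s\to+\infty$. For fixed $t$, the derivative of $s\mapsto W(t,s)-\gamma(s)$ is $\partial_2W(t,s)-\partial_2W(s,s)$. It is nonnegative for $s\le t$ and nonpositive for $s\ge t$. So this function is maximal at $s=t$, and so is the first term in (16). We conclude that
$$\gamma(t)+\langle w_t,\zeta_s-\zeta_t\rangle\le\gamma(s)\qquad\text{for all }t,s\ge2.\tag{17}$$

*Step 4: the function $f$.* Set
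$$f(x)=\sup_{t\ge2}\big\{\gamma(t)+\langle w_t,x-\zeta_t\rangle\big\}.$$
By (17), $f(\zeta_s)=\gamma(s)$ for $s\ge2$, and the supremum is attained at $t=s$. This proves (15). Since the family $(w_t)$ is bounded, the convex function $f$ is finite and Lipschitz continuous.

As $t\to+\infty$, we have $w_t\rightharpoonup0$, $\gamma(t)\to0$ and $\langle w_t,\zeta_t\rangle=W(t,t)\to0$. Hence $f\ge0$. Weak lower semicontinuity gives $f(0)\le\liminf_s\gamma(s)=0$. Thus $\min F=F(0)=0$, and $(0,0)$ is a saddle point of $\mathcal L$.

*Step 5: the lower bound.* Let $x=\sum_{n=0}^N\alpha_nx_n$ with $\sum_n\alpha_n=1$. By (14), $Lx=-\sqrt\lambda\,\chi'$, where
$$\chi(\lambda)=\sum_{n=0}^N\alpha_n\,\mu(\lambda)e^{-(n+1)\lambda}=\sum_{n=0}^N\alpha_n\int_{n+k+1}^{n+k+2}\lambda e^{-\omega\lambda}\,d\omega .$$
We have $\chi'(0)=\sum_n\alpha_n=1$. Furthermore,
$$\Big|\frac{d^2}{d\lambda^2}\big(\lambda e^{-\omega\lambda}\big)\Big|=\omega\,|\omega\lambda-2|\,e^{-\omega\lambda}\le2\omega .$$
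So $|\chi''|\le\Theta:=2(N+k+2)\sum_n|\alpha_n|$, and $\chi'(\lambda)\ge1-\Theta\lambda$. It follows that
$$\|Lx\|^2=\int_0^{+\infty}\lambda\,\chi'(\lambda)^2\,d\lambda\ge\int_0^{1/\Theta}\lambda(1-\Theta\lambda)^2\,d\lambda=\frac1{12\,\Theta^2}.$$
Consequently $F(x)\ge2\|Lx\|\ge1/(\sqrt3\,\Theta)\ge1/(2\Theta)$, which is (13).

The matching upper bound on the convex hull is given by Theorem 2(b). ■

**Remark 9** Estimate (13) covers the last iterate, all tail averages and all weighted means. It also covers every extrapolation rule whose weights have bounded absolute sum, such as Richardson extrapolation of fixed order.

The gap function obeys the same lower bound, whatever dual point $v\in\operatorname{dom}g^*$ is used. Indeed, if $0\in B_1$ and $\operatorname{dom}g^*\subseteq B_2$, then $\operatorname{Gap}_B(x,v)\ge F(x)-\min F$. In agreement with Theorem 4, the iterates are not slowly varying, since $\|\xi_{2t}-\xi_t\|^2=1/18$ for all $t$.

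**Remark 10** If $f$ may take the value $+\infty$, the factor $\sum_n|\alpha_n|$ can be removed from (13). Let
$$D=\Big\{\sum_{n\ge0}c_nx_n:\ c_n\ge0,\ \sum_{n\ge0}c_n\le1\Big\}.$$
Since $x_n\rightharpoonup0$, this convex set is the image of a weak\* compact subset of $\ell^1$ under a weak\*-to-weak continuous map. Hence it is closed.

Replacing $f$ by $f+\delta_D$ changes neither the iterates nor $\min F$. The second component of $\sum_nc_nx_n$ is a power series in $e^{-\lambda}$, which determines the coefficients $c_n$. So every affine combination of iterates with a negative weight lies outside $D$ and has objective value $+\infty$.

**Remark 11** The obstruction in Theorem 8 is due to averaging, not to the problem. Let $T$ be one step of (1) in this example; it is firmly nonexpansive with respect to $\|\cdot\|_U$. If $Ty=(x^+,v^+)$, then (5) and the subgradient inequalities give
$$F(x^+)-\min F\le\sup_{v'\in\operatorname{dom}g^*}\langle U(y-Ty),\,Ty-(0,v')\rangle .$$
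The fast Krasnosel'skiĭ–Mann method [6, Theorems 3.4 and 3.5] uses one evaluation of $T$ per step and produces a bounded sequence with $\|y_n-Ty_n\|=o(1/n)$. The primal components of $Ty_n$ therefore have objective error $o(1/n)$. On this problem, momentum achieves a rate that no convex combination of the original iterates can reach.

## References

[1] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011

[2] H.H. Bauschke, E. Matoušková, S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Analysis 56(5), 715–738, 2004

[3] H.H. Bauschke, T.T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491, 2026

[4] H.H. Bauschke, T.T. Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829, 2026

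[5] R.I. Boţ, E.R. Csetnek, *On the convergence rate of a forward-backward type primal-dual splitting algorithm for convex optimization problems*, Optimization 64(1), 5–23, 2015

[6] R.I. Boţ, D.-K. Nguyen, *Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$*, SIAM Journal on Numerical Analysis 61(6), 2813–2843, 2023

[7] A. Chambolle, T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, Journal of Mathematical Imaging and Vision 40(1), 120–145, 2011

[8] A. Chambolle, T. Pock, *On the ergodic convergence rates of a first-order primal-dual algorithm*, Mathematical Programming 159, 253–287, 2016

[9] K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao, *ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound*, arXiv:2608.16610, 2026

[10] L. Condat, *A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms*, Journal of Optimization Theory and Applications 158(2), 460–479, 2013

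[11] S. Dai, M. Yan, *Unified ergodic primal-dual gap rates with unhalved primal stepsizes*, arXiv:2606.21482, 2026

[12] D. Davis, *Convergence rate analysis of primal-dual splitting schemes*, SIAM Journal on Optimization 25(3), 1912–1943, 2015

[13] D. Davis, W. Yin, *Convergence rate analysis of several splitting schemes*, arXiv:1406.4834, 2014

[14] Y. Gao, C. Kroer, D. Goldfarb, *Increasing iterate averaging for solving saddle-point problems*, arXiv:1903.10646, 2019

[15] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel Journal of Mathematics 22, 81–86, 1975

[16] Y. Ouyang, Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Mathematical Programming 185, 1–35, 2021

[17] R.T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific Journal of Mathematics 17(3), 497–510, 1966

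[18] B.C. Vũ, *A splitting algorithm for dual monotone inclusions involving cocoercive operators*, Advances in Computational Mathematics 38(3), 667–681, 2013
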